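\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{setspace}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Friend-Based Ranking by Depth-First Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bloch and Olckers consider a planner who must rank the members of a connected social network, each of whom can compare himself and his friends without error. Their theorem says that ex post incentive compatibility and efficiency can be achieved together exactly when every link lies in a triangle. We give a short, self-contained proof. The planner settles each link by a vote and runs a depth-first search that visits friends first. No liar has to be identified or punished. The search also supplies a rule for ranking incomparable individuals, which the original preprint leaves unspecified.
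\end{abstract}

\onehalfspacing

%=============================================================
\section{Introduction}

An agency that wants to order villagers by need, or a firm that wants to order employees by ability, can ask the people concerned. Each of them knows only a few of the others, and each would like to be placed high. Even a statement about two other people can serve the person who makes it, since it is combined with the remaining reports to determine everybody's position.

\citet{bloch2022} determine the networks on which this difficulty can be overcome. In their model the network is connected, individuals make error-free ordinal comparisons among themselves and their friends, and the planner's only instrument is a strict ranking. She wants truthful reporting to be an ex post equilibrium, and she wants her ranking to respect every comparison that the community can make. Their theorem states that she can have both precisely when any two friends share a friend. They treat first the networks in which the pooled information always orders the whole community, and then arbitrary connected networks.

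We give a simpler proof of the general theorem, from which the special case follows at once. The hard direction is the construction of a mechanism. Ours turns the reports into arcs that point from higher to lower individuals, and fills the ranks from the bottom by a depth-first search. From any individual, the search follows the arcs along social links before it follows any other arc.

The reason this works is brief. An individual cannot change which of his friends are above him and which are below him, because he would be outvoted. Rearranging those below him does not help, since they all end up below him anyway. Rearranging those above him does not help either: from each of them the search reaches him, and fixes his rank, before it follows the arcs that he supplied. The argument is the same whether or not his lie contradicts the other reports.

\subsection{Literature Review}

Mechanisms in which nobody can affect his own outcome are called impartial. They were studied by \citet{declippel2008} for dividing a sum of money, by \citet{alon2011} and \citet{holzman2013} for selecting winners, and by \citet{kahng2018} and \citet{cembrano2023} for producing rankings. \citet{olckers2022} survey the field. Our mechanism has the ex post form of this property: an individual cannot affect his rank as long as the others are truthful. For information held on a network, \citet{bloch2021} study targeting with noisy comparisons, and \citet{makihara2026} studies the allocation of a good with externalities.

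The algorithmic tool is classical. Depth-first search is analyzed by \citet{tarjan1972}, and its use to extend a partial order to a complete one is textbook material \citep[Section 22.4]{cormen2009}. We prove the one fact about it that we need. Our contribution is the choice of an order of exploration that makes the search incentive compatible.

The closest work is the proof of \citet{bloch2022}, which is the only earlier proof we know.\footnote{Theorem numbers and comments on their proofs refer to the preprint, arXiv:1807.05093. We have not examined the proofs in the journal version. Their other results, including the description of the sparsest networks, are not our subject.} We keep three of its ideas: outvoting a lone dissenter on a link, restricting an individual's say over two friends who lie on opposite sides of him, and the argument for necessity, which we reproduce in shortened form.

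Our proof of sufficiency differs from theirs in three ways. First, their mechanism treats a pair according to its number of observers, appoints a dictator for some pairs, and overrules him when the other reports contain a suitable path. We use one rule for links and one local rule for comparisons of two friends. Second, they deal with intransitive reports by reducing cycles to triangles, identifying the liar from the shortest cycles, and ranking him last. We need none of these steps. Third, their general proof ends with a case analysis of how each individual compares with the deviator, and its last case depends on a rule for ranking incomparable individuals that is not given. We replace that analysis with a single identity for the deviator's rank under an explicit rule. Section~\ref{sec:incomparable} shows that the choice of rule matters.

%=============================================================
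\section{Model}

We use the model of \citet{bloch2022}.

\subsection{Individuals and information}

The set of individuals is $N=\{1,\dots,n\}$. They are the nodes of a connected undirected graph $g$, known to the planner, and linked individuals are called \emph{friends}. A \emph{realization} $\theta=(\theta_1,\dots,\theta_n)$ gives them distinct real characteristics.

Individual $k$ \emph{observes} himself and his friends. His \emph{type} $T^k$ records, for any two individuals he observes, which one has the higher characteristic. A \emph{type profile} is a vector $\mathbf T=(T^1,\dots,T^n)$ generated by some realization.

We write $i\succ_{\mathbf T}j$ if there is a sequence $i=i_0,i_1,\dots,i_m=j$, with $m\ge1$, in which each term is above the next according to somebody's type. Two individuals not ordered by $\succ_{\mathbf T}$ are \emph{incomparable}. The network is \emph{completely informative} if no type profile leaves two individuals incomparable.

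\subsection{Mechanisms}

A \emph{report} by $k$ declares, for any two individuals he observes, which one is above the other.\footnote{It makes no difference whether reports are required to be transitive. Our mechanism accepts all reports, and the proof of necessity uses only transitive ones.} A \emph{mechanism} $\rho$ maps each vector of reports to a bijection from $N$ to the ranks $\{1,\dots,n\}$. Individual $k$ cares only about his own rank $\rho_k$ and wants it to be high, so rank $1$ is the worst. The planner has two requirements.

\medskip
\noindent\emph{Ex post incentive compatibility.} At every type profile $\mathbf T$, every individual $k$ and every report $R^k$ satisfy
\[
\rho_k(R^k,T^{-k})\le\rho_k(\mathbf T).
\]

\noindent\emph{Ex post efficiency.} At every type profile $\mathbf T$,
\[
i\succ_{\mathbf T}j\quad\Longrightarrow\quad\rho_i(\mathbf T)>\rho_j(\mathbf T).
\]

%=============================================================
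\section{Complete and incomplete rankings}

The following statements are Theorems 1 and 4 of \citet{bloch2022}. All proofs are in the Appendix.

\begin{theorem}\label{thm:complete}
A completely informative network admits an ex post incentive-compatible and ex post efficient mechanism if and only if any two individuals have a common friend.
\end{theorem}

\begin{theorem}\label{thm:general}
A connected network admits an ex post incentive-compatible and ex post efficient mechanism if and only if any two friends have a common friend.
\end{theorem}

Theorem~\ref{thm:complete} is a special case of Theorem~\ref{thm:general}, because in a completely informative network two individuals who are not friends always share a friend.

To see why the condition is necessary, let two friends with no common friend be the two lowest members of the community. If each claims to be above the other, the planner cannot tell who is lying. Deterring both lies would require giving rank $1$ to both. The next section shows what she can do when every link has a third observer.

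%=============================================================
\section{Rankings by depth-first search}

\subsection{The friends-first mechanism}

Given any vector of reports, the planner draws a directed graph on $N$ and then searches it. A pair may be joined by more than one arc.

\medskip
\noindent\textbf{Step 1.} Draw a \emph{solid} arc $i\to j$ if $i$ and $j$ are friends and at least two individuals report that $i$ is above $j$.

\medskip
\noindent\textbf{Step 2.} Whenever an individual $k$ reports that his friend $i$ is above his friend $j$, draw a \emph{dashed} arc $i\dashrightarrow j$, unless there are solid arcs $j\to k\to i$. We say that $k$ \emph{supplies} this dashed arc.

\medskip
\noindent\textbf{Step 3.} Start with everyone unmarked, and visit $1,\dots,n$ in turn. A visit to a marked individual does nothing. A visit to an unmarked individual $i$ consists of the following:
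\begin{enumerate}
\item[(a)] mark $i$;
\item[(b)] visit each $j$ with $i\to j$, in increasing order of index;
\item[(c)] visit each $j$ with $i\dashrightarrow j$, in increasing order of index;
\item[(d)] give $i$ the lowest rank not yet assigned.
\end{enumerate}

Every individual is marked once and ranked once, so the search produces a ranking even if the arcs form cycles. It has the following standard property, in which paths and cycles are directed and may use arcs of both kinds.

\begin{lemma}\label{lem:search}
If $k$ lies on no cycle, then everyone who can be reached by a path from $k$ is ranked below $k$.
\end{lemma}

Suppose that any two friends have a common friend. Under truthful reporting, the arcs are exactly the observed comparisons, and Lemma~\ref{lem:search} gives efficiency. For incentives, the proof splits the individuals ranked below $k$ into two groups. The first consists of those who can be reached from $k$. When the others are truthful, the vote in Step 1 and the exception in Step 2 prevent $k$ from changing this group. The second consists of everyone else whom the search ranks before $k$. He cannot change this group either, because (b) comes before (c).

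\subsection{Incomparable individuals}\label{sec:incomparable}

The proof of Theorem 4 in \citet{bloch2022} uses the property that, when $k$ and $m$ are incomparable both before and after a deviation by $k$, their relative position stays the same. Not every way of completing $\succ_{\mathbf T}$ has this property. The following example, which is not needed for our proof, shows that it can fail even for a depth-first search.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=3pt}]
\node (1) at (0,0) {1};
\node (4) at (2,0) {4};
\node (2) at (4,0) {2};
\node (3) at (7.2,0) {3};
\node (5) at (1,1.4) {5};
\node (6) at (3,1.4) {6};
\node (7) at (5.6,0.9) {7};
\node (8) at (5.6,-0.9) {8};
\draw (1)--(4) (1)--(5) (4)--(5) (2)--(4) (2)--(6) (4)--(6)
      (2)--(7) (2)--(8) (7)--(8) (3)--(7) (3)--(8);
\end{tikzpicture}
\caption{A network on which the order of exploration matters}
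\label{fig:example}
\end{figure}

\begin{example}
In Figure~\ref{fig:example} every link lies in a triangle. Let
\[
\theta_3<\theta_4<\theta_1<\theta_2<\theta_5<\theta_6<\theta_7<\theta_8 .
\]
Under truthful reporting, the arcs that start in $\{1,2,3,4\}$ are, apart from duplicates,
\[
1\to4,\qquad 2\to4,\qquad 2\dashrightarrow3,\qquad 2\dashrightarrow1 .
\]
Only individual $4$ observes both $1$ and $2$. If he reverses this comparison, the last arc becomes $1\dashrightarrow2$. The lie cannot be detected, since the reports are those obtained by exchanging $\theta_1$ and $\theta_2$. Individuals $3$ and $4$ are incomparable in both cases.

Consider a search that merges (b) and (c) and follows all arcs in order of index. It is also ex post efficient. The two searches fill ranks $1$ to $4$ with the following individuals.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $4$ is truthful & $4$ lies\\
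\midrule
Index order & $4,1,3,2$ & $3,4,2,1$\\
Friends first & $4,1,3,2$ & $4,3,2,1$\\
\bottomrule
\end{tabular}
\end{center}
Under index order, individual $4$ gains a rank by steering the search towards $3$. Under the friends-first order, he is ranked before his arc is followed.
\end{example}

%=============================================================
\section{Conclusion}

The characterization of Bloch and Olckers can be proved without detecting or punishing lies. Common friends are used only to ensure that no single individual can reverse a link. Once the links are oriented, a depth-first search that follows them first respects all the information in truthful reports, and gives a lone deviator exactly the rank he would have had by telling the truth.

%=============================================================
\begin{singlespace}
\begin{thebibliography}{99}

\bibitem[Alon et~al.(2011)]{alon2011}
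Alon, N., F.~Fischer, A.~Procaccia, and M.~Tennenholtz. 2011. ``Sum of Us: Strategyproof Selection from the Selectors.'' In \emph{Proceedings of the 13th Conference on Theoretical Aspects of Rationality and Knowledge}, 101--110.

\bibitem[Bloch and Olckers(2021)]{bloch2021}
Bloch, F., and M.~Olckers. 2021. ``Friend-Based Ranking in Practice.'' \emph{AEA Papers and Proceedings} 111: 567--571.

\bibitem[Bloch and Olckers(2022)]{bloch2022}
Bloch, F., and M.~Olckers. 2022. ``Friend-Based Ranking.'' \emph{American Economic Journal: Microeconomics} 14 (2): 176--214. Preprint arXiv:1807.05093, first posted in 2018.

\bibitem[Cembrano et~al.(2023)]{cembrano2023}
Cembrano, J., F.~Fischer, and M.~Klimm. 2023. ``Impartial Rank Aggregation.'' arXiv:2310.13141.

\bibitem[Cormen et~al.(2009)]{cormen2009}
Cormen, T.~H., C.~E. Leiserson, R.~L. Rivest, and C.~Stein. 2009. \emph{Introduction to Algorithms}. 3rd ed. MIT Press.

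\bibitem[de~Clippel et~al.(2008)]{declippel2008}
de~Clippel, G., H.~Moulin, and N.~Tideman. 2008. ``Impartial Division of a Dollar.'' \emph{Journal of Economic Theory} 139 (1): 176--191.

\bibitem[Holzman and Moulin(2013)]{holzman2013}
Holzman, R., and H.~Moulin. 2013. ``Impartial Nominations for a Prize.'' \emph{Econometrica} 81 (1): 173--196.

\bibitem[Kahng et~al.(2018)]{kahng2018}
Kahng, A., Y.~Kotturi, C.~Kulkarni, D.~Kurokawa, and A.~Procaccia. 2018. ``Ranking Wily People Who Rank Each Other.'' In \emph{Proceedings of the 32nd AAAI Conference on Artificial Intelligence}.

\bibitem[Makihara(2026)]{makihara2026}
Makihara, K. 2026. ``Robust Mechanism Design on Networks with Externalities.'' arXiv:2609.35907.

\bibitem[Olckers and Walsh(2022)]{olckers2022}
Olckers, M., and T.~Walsh. 2022. ``Manipulation and Peer Mechanisms: A Survey.'' arXiv:2210.01984.

\bibitem[Tarjan(1972)]{tarjan1972}
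Tarjan, R. 1972. ``Depth-First Search and Linear Graph Algorithms.'' \emph{SIAM Journal on Computing} 1 (2): 146--160.

\end{thebibliography}
\end{singlespace}

%=============================================================
\clearpage
\appendix

\section{Proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:search}}

Stop the search just after $k$ receives his rank. Every arc from a ranked individual ends at a marked one. Anyone who is marked but unranked has an unfinished visit, inside which the visit to $k$ is nested, and so has a path to $k$. Hence, if a path from $k$ contained an unranked individual, the first such individual would be marked and would have a path back to $k$. This would put $k$ on a cycle. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:general}}

\noindent\emph{Sufficiency.} Suppose that any two friends have a common friend. Use the friends-first mechanism, and fix a realization $\theta$ with type profile $\mathbf T$. Each link has at least three observers. Therefore, as long as at most one individual lies,
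\begin{equation}\label{eq:solid}
i\to j\quad\Longleftrightarrow\quad i\text{ and }j\text{ are friends and }\theta_i>\theta_j .
\end{equation}

If nobody lies, the exception in Step 2 never applies, and there is an arc from $i$ to $j$ exactly when somebody observes that $\theta_i>\theta_j$. There are then no cycles, and $i\succ_{\mathbf T}j$ means that there is a path from $i$ to $j$. Lemma~\ref{lem:search} gives ex post efficiency.

Now let $k$ send any report while the others are truthful. We show that $\rho_k$ does not depend on his report. Let $A$ and $B$ be the sets of his friends with characteristics above and below $\theta_k$, respectively. Call an arc \emph{fixed} if it is solid or is supplied by someone other than $k$. By \eqref{eq:solid}, the fixed arcs do not depend on $k$'s report, and $\theta$ decreases along each of them. The remaining arcs join two friends of $k$, and by the exception in Step 2,
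\begin{equation}\label{eq:supplied}
\text{every arc supplied by $k$ starts in $A$ or ends in $B$.}
\end{equation}

Let $D$ be the set of individuals reached from $k$ by a path of one or more fixed arcs. This set does not depend on $k$'s report. It contains $B$, and it contains neither $k$ nor any member of $A$. No arc leaves $D$: this holds for fixed arcs by definition, and for the other arcs by \eqref{eq:supplied}. Every arc from $k$ is fixed and so ends in $D$. Thus $k$ lies on no cycle, and by Lemma~\ref{lem:search} all members of $D$ are ranked below him.

Since no arc leaves $D$, a visit to a member of $D$ marks and ranks only members of $D$. Omitting these visits does not change the order in which the other individuals are marked and ranked. Hence
\begin{equation}\label{eq:rank}
\rho_k=|D|+\rho'_k ,
\end{equation}
where $\rho'$ is the ranking obtained by running Step 3 on the directed graph with $D$ deleted.

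In this smaller graph no arc starts at $k$, so he is ranked as soon as he is marked. By \eqref{eq:supplied}, every surviving arc supplied by $k$ starts at some $i\in A$, and it is consulted only in part (c) of the visit to $i$. But $i\to k$ is a solid arc, so $k$ has been ranked by the end of part (b) of that visit. Until it ranks $k$, the smaller search therefore consults only fixed arcs. Both terms on the right of \eqref{eq:rank} are thus independent of $k$'s report, which proves ex post incentive compatibility.

\medskip
\noindent\emph{Necessity.} This argument follows \citet{bloch2022}. Suppose that $\rho$ has both properties and that the friends $i$ and $j$ have no common friend. Choose $\theta$ so that $\theta_i<\theta_j$ are the two lowest characteristics and individuals farther from $\{i,j\}$ in $g$ have higher characteristics. Let $\mathbf T$ be its type profile, and let $\mathbf S$ be the type profile obtained by exchanging $\theta_i$ and $\theta_j$.

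Since $g$ is connected, every other individual has a shortest path to $\{i,j\}$, and characteristics decrease along it in both realizations. Also $j\succ_{\mathbf T}i$ and $i\succ_{\mathbf S}j$. Efficiency therefore gives $\rho_i(\mathbf T)=1$ and $\rho_j(\mathbf S)=1$.

No third individual observes both $i$ and $j$, so $T^k=S^k$ for all $k\ne i,j$. The vector of reports
\[
\mathbf R=(S^i,T^{-i})=(T^j,S^{-j})
\]
is then both a deviation by $i$ from $\mathbf T$ and a deviation by $j$ from $\mathbf S$. Incentive compatibility gives $\rho_i(\mathbf R)=\rho_j(\mathbf R)=1$, a contradiction. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:complete}}

If two individuals are not friends and have no common friend, nobody compares them directly. If their characteristics are also consecutive, no longer sequence of comparisons orders them. In a completely informative network, therefore, any two individuals who are not friends have a common friend. On such a network the conditions of Theorems~\ref{thm:complete} and~\ref{thm:general} coincide. \qed

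\end{document}
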